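# A Short Proof that the Evidence Approximation Predicts Accurately

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evidence approximation fixes a regularization constant at the value that makes the data most probable. MacKay (1999) showed, by a perturbation expansion, that in a linear model this has little effect on one-dimensional predictions when many parameters are well determined. I give a shorter proof, with no expansion. A change in the regularization constant rescales each posterior mean and variance by a factor that lies in one known interval, and Jensen's inequality turns this fact into an explicit error bound. The same argument settles the multidimensional case that MacKay conjectured.

## 1 The cost of fixing a hyperparameter

If a model has an unknown regularization constant $\alpha$, its exact predictive distribution is a mixture, with one component for each value of $\alpha$. The 'evidence approximation' (Gull 1989; MacKay 1992) keeps a single component. Its accuracy was questioned by Wolpert (1993), and for the parameter vector as a whole the error of such approximations need not vanish (Scott and Berger 2010).

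MacKay (1999, theorem 1) showed that a scalar prediction $y=\mathbf g\cdot\mathbf w$ fares much better. Let $\gamma$ count the well-determined parameters and $n_e$ the borderline ones. Suppose that the posterior of $\log\alpha$ is Gaussian with small variance $1/\kappa\gamma$, where $\kappa$ is of order one. His theorem says that the error, measured by a cross-entropy, is

- small for nearly all $\mathbf g$;
- of order $\sqrt{n_e/\kappa\gamma}$ in the 'radial' direction, that of the fitted parameter vector;
- of order $\sqrt{1/\kappa\gamma}$ in all perpendicular directions.

His proof, the only one I know of, expands a posterior sample to second order and extracts its mean and variance. It then treats the exact predictive distribution as Gaussian, expands the divergence between two Gaussians, and bounds three terms separately. The neglected terms and the departure from Gaussianity are not estimated.

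Statisticians study the same approximation under the name 'empirical Bayes'. Kass and Steffey (1989) give asymptotic corrections to posterior moments. Petrone *et al.* (2014) and Rizzelli *et al.* (2024) study when empirical Bayes and Bayesian posteriors merge. Lee and Deb (2026), comparing with the posterior under a known prior, also find that projections agree away from one special direction. These are asymptotic results in other settings.

In this paper I bound the error of each component of the mixture and then average, so that the shape of the mixture is never needed. This use of convexity is standard (Cover and Thomas 2006, section 2.7; for Gaussian mixtures see Hershey and Olsen 2007). The rescaled direction $\mathbf h$ below is MacKay's, and so in substance are the two estimates of $|\mathbf b|^2$. What I add is the interval argument, equation (10), which replaces the expansions.

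## 2 The model and its evidence

As in MacKay (1999, section 8), I use the basis in which the likelihood is diagonal. Given $\alpha$, the parameters $w_1,\dots,w_k$ are independent $\mathrm{Normal}(0,1/\alpha)$. The data $D$ are $d_a=\sqrt{\lambda_a}\,w_a+\nu_a$, with independent standard Gaussian noise $\nu_a$ and eigenvalues $\lambda_a\ge0$, not all zero. Given $D$ and $\alpha$, the parameters are independent, with

$$
w_a\sim\mathrm{Normal}\left(\frac{\sqrt{\lambda_a}\,d_a}{\lambda_a+\alpha},\ \frac1{\lambda_a+\alpha}\right). \tag{1}
$$

Let $\alpha_{\rm MP}\in(0,\infty)$ maximize the evidence $P(D|\alpha)$. The evidence approximation is (1) with $\alpha=\alpha_{\rm MP}$. Call its mean $\hat{\mathbf w}$ and its covariance matrix $\boldsymbol\Sigma$, and put

$$
\gamma_a=\frac{\lambda_a}{\lambda_a+\alpha_{\rm MP}},\qquad
\gamma=\sum_a\gamma_a,\qquad
n_e=4\sum_a\gamma_a(1-\gamma_a),\qquad
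j_a=(1-\gamma_a)\,d_a^2 . \tag{2}
$$

Given $\alpha$ alone, the $d_a$ are independent $\mathrm{Normal}(0,1+\lambda_a/\alpha)$. The derivative of $\log P(D|\alpha)$ with respect to $\log\alpha$ at $\alpha_{\rm MP}$ is therefore $\frac12\sum_a\gamma_a(1-j_a)$. It vanishes, so

$$
\sum_a\gamma_aj_a=\gamma . \tag{3}
$$

In particular $\hat{\mathbf w}\neq0$.

## 3 Error of the predictions

### 3.1 Conditions

Angle brackets denote averages over the posterior of $\alpha$. Both of the following conditions are MacKay's.

**Condition 1** *The posterior of $t=\log(\alpha/\alpha_{\rm MP})$ is $\mathrm{Normal}(0,\epsilon)$, where $\epsilon=1/\kappa\gamma\le1$.*

**Condition 2** *Every $j_a$ is at most $J$.*

The second is the upper half of his requirement that the data not be 'grossly at variance' with the model, with $J=1+\tau$ in his notation. In statements about orders of magnitude, $\kappa$ and $J$ are held fixed.

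**Definition 1** *For $\mathbf g\ne0$, let $p$ be the exact posterior density of $y=\mathbf g\cdot\mathbf w$, and let $q$ be its density under the evidence approximation. The cross-entropy $H$, and the angle $\theta$ to the radial direction, are given by*

$$
H(\mathbf g)=\int p\log\frac pq,\qquad
\cos\theta=\frac{\mathbf g^{\mathsf T}\boldsymbol\Sigma\hat{\mathbf w}}{|\boldsymbol\Sigma^{1/2}\mathbf g|\,|\boldsymbol\Sigma^{1/2}\hat{\mathbf w}|}. \tag{4}
$$

Angles are thus measured after rescaling by the error bars. This is the sense of 'perpendicular' that MacKay specifies after his equation (70).

### 3.2 One projection

**Theorem 1** *Under conditions 1 and 2, for every $\mathbf g\neq0$,*

$$
H(\mathbf g)\le\frac1{\kappa\gamma}\left(1+\frac8\kappa+\frac J4\,n_e\cos^2\theta\right). \tag{5}
$$

*Moreover, whatever the value of $n_e$, the average of $H(\mathbf g)$ over the unit sphere is at most $C/\kappa\gamma$, where $C=1+8/\kappa+J/4$.*

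**Proof:** Define

$$
\mathbf x=\boldsymbol\Sigma^{-1/2}(\mathbf w-\hat{\mathbf w}),\qquad
\mathbf h=\frac{\boldsymbol\Sigma^{1/2}\mathbf g}{|\boldsymbol\Sigma^{1/2}\mathbf g|},\qquad
\mathbf b=\alpha_{\rm MP}\boldsymbol\Sigma^{1/2}\hat{\mathbf w}. \tag{6}
$$

Then $\mathbf h\cdot\mathbf b=|\mathbf b|\cos\theta$ and $b_a^2=\gamma_a(1-\gamma_a)j_a$. Equation (3) and condition 2 give

$$
|\mathbf b|^2\le\gamma,\qquad |\mathbf b|^2\le Jn_e/4,\qquad b_a^2\le J/4. \tag{7}
$$

An invertible affine change of variable does not alter $H$. So we may replace $y$ by $z=\mathbf h\cdot\mathbf x$, which is $\mathrm{Normal}(0,1)$ under the evidence approximation.

*First, fix $\alpha$.* Moving from $\alpha_{\rm MP}$ to $\alpha$ multiplies both the mean and the variance in (1) by

$$
r_a=\frac{\lambda_a+\alpha_{\rm MP}}{\lambda_a+\alpha},\qquad\text{which lies between $1$ and $e^{-t}$.} \tag{8}
$$

Since $r_a-1=(1-\gamma_a)(1-e^t)r_a$, the variable $x_a$ has mean $(1-e^t)r_ab_a$ and variance $r_a$. Hence $z$ is $\mathrm{Normal}(\mu,v)$, with

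$$
\mu=\sum_a(1-e^t)r_a\,h_ab_a,\qquad v=\sum_ah_a^2r_a . \tag{9}
$$

By (8), the number $(1-e^t)r_a$ lies in the interval $[\,1-e^t,\ e^{-t}-1\,]$. So does $-t$, because $e^{\pm t}\ge1\pm t$. The two therefore differ by at most the length of the interval:

$$
\big|(1-e^t)r_a+t\big|\le\Delta,\qquad\text{where }\Delta=e^t+e^{-t}-2. \tag{10}
$$

Substitute this in (9) and use the Cauchy–Schwarz inequality. Note also that $v$, an average of the $r_a$, lies between $1$ and $e^{-t}$, and that $v-1-\log v$ increases as $v$ moves away from $1$. We obtain

$$
|\mu+t\,\mathbf h\cdot\mathbf b|\le\Delta|\mathbf b|,\qquad
v-1-\log v\le e^{-t}-1+t\le\Delta . \tag{11}
$$

*Second, average over $\alpha$.* The cross-entropy of $\mathrm{Normal}(\mu,v)$ relative to $\mathrm{Normal}(0,1)$ is $\frac12(v-1-\log v+\mu^2)$. The exact density of $z$ is the average of these Gaussians, and $p\log(p/q)$ is convex in $p$. By Jensen's inequality, then (11) and $\frac12(A+B)^2\le A^2+B^2$,

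$$
H\le\tfrac12\left\langle v-1-\log v+\mu^2\right\rangle
\le\tfrac12\langle\Delta\rangle+\langle\Delta^2\rangle|\mathbf b|^2+\langle t^2\rangle(\mathbf h\cdot\mathbf b)^2 . \tag{12}
$$

Condition 1 gives $\langle t^2\rangle=\epsilon$ and $\langle e^{nt}\rangle=e^{n^2\epsilon/2}$, so

$$
\langle\Delta\rangle=2e^{\epsilon/2}-2\le2\epsilon,\qquad
\langle\Delta^2\rangle=2e^{2\epsilon}-8e^{\epsilon/2}+6\le8\epsilon^2 . \tag{13}
$$

(These are power series with nonnegative coefficients, beginning with $\epsilon$ and $3\epsilon^2$. It is therefore enough to check $\epsilon=1$, where their values are below $1.3$ and $7.6$.) Using $\epsilon|\mathbf b|^2\le\epsilon\gamma=1/\kappa$, we reach

$$
H\le\epsilon\left(1+8/\kappa+(\mathbf h\cdot\mathbf b)^2\right), \tag{14}
$$

and the second inequality in (7) gives (5).

Finally, let $\mathbf g$ be uniform on the sphere. Changing the sign of $g_a$ changes the sign of $h_a$ and nothing else, so the cross terms in $(\mathbf h\cdot\mathbf b)^2$ average to zero. What remains is $\sum_ah_a^2b_a^2\le J/4$, and (14) gives the second claim. ∎

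**Conclusion**

Theorem 1 contains MacKay's three assertions.

- **Nearly all directions.** By Markov's inequality, for any $M>1$, all but a fraction $1/M$ of directions have $H\le MC/\kappa\gamma$. If $n_e\ll\gamma$, then (5) is small in every direction.
- **The radial direction.** Here $H\le Cn_e/\kappa\gamma$, with the count $n_e$ read as $1$ if it is smaller than $1$. Section 4 shows that some such floor is unavoidable.
- **Perpendicular directions.** Here $H\le(1+8/\kappa)/\kappa\gamma$, and condition 2 is not needed.

The last two bounds are the *squares* of the orders he states. Since $n_e\le4\gamma$ and $\kappa\gamma\ge1$, his orders hold whether the 'error' is taken to be $H$ or $\sqrt H$.

His closing statements about the mean and variance also follow. Averaging (11) shows that the mean is wrong by at most $\langle\Delta\rangle|\mathbf b|\le2/(\kappa\sqrt\gamma)$ standard deviations. Averaging (10) gives $|\langle r_a\rangle-1|\le\langle\Delta\rangle$. The relative error of the variance is therefore at most $\langle\Delta\rangle+\langle\mu^2\rangle$, which is at most twice the right-hand side of (5).

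### 3.3 Several projections

MacKay expected a similar result for predictions of dimension much less than $\sqrt\gamma$. In fact a dimension much less than $\gamma$ is enough.

**Theorem 2** *Let $\mathbf y=\mathbf G^{\mathsf T}\mathbf w$, where $\mathbf G$ is a $k\times m$ matrix of rank $m$. Under conditions 1 and 2, the cross-entropy for $\mathbf y$ satisfies*

$$
H\le\frac1{\kappa\gamma}\left(m+\frac8\kappa+\frac J4\,n_e\right). \tag{15}
$$

**Proof:** Let the columns of $\mathbf U$ be an orthonormal basis for the range of $\boldsymbol\Sigma^{1/2}\mathbf G$. Then $\mathbf z=\mathbf U^{\mathsf T}\mathbf x$ is an invertible affine function of $\mathbf y$, and is standard Gaussian under the evidence approximation.

Given $\alpha$, the vector $\mathbf z$ is Gaussian. By (10), its mean satisfies $|\boldsymbol\mu+t\,\mathbf U^{\mathsf T}\mathbf b|\le\Delta|\mathbf b|$. By (8), its covariance $\mathbf U^{\mathsf T}\mathrm{diag}(r_a)\mathbf U$ has eigenvalues $v_1,\dots,v_m$ between $1$ and $e^{-t}$. Its cross-entropy is thus

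$$
\tfrac12\sum_i(v_i-1-\log v_i)+\tfrac12|\boldsymbol\mu|^2\le\tfrac m2\Delta+\Delta^2|\mathbf b|^2+t^2|\mathbf b|^2 .
$$

Now apply Jensen's inequality, (13) and (7). ∎

## 4 Why the statement must be read in this way

MacKay's theorem is stated informally. In making it precise I put a floor under $n_e$, measured angles with $\boldsymbol\Sigma$, and retained his condition on the data. The following examples, which play no part in the proofs, show that the statement is false if any one of these is dropped.

Let $s=\langle v+\mu^2\rangle$ be the exact second moment of $z$. A density with second moment $s$ has entropy at most $\frac12\log(2\pi es)$, so

$$
H\ge\tfrac12(s-1-\log s). \tag{16}
$$

Take a first group of $N\ge2$ parameters with eigenvalue $L$, and a second group of $n$ with eigenvalue $\ell$. Let $d_a^2=1+\lambda_a$. Every factor of the evidence then peaks at $\alpha_{\rm MP}=1$, and every $j_a=1$.

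To impose condition 1 with $\kappa=\frac12$, take the prior over $\log\alpha$ proportional to the desired Gaussian divided by the evidence. This prior is proper, because the reciprocal of the evidence is at most a constant times $(1+1/\alpha)^{k/2}$.

**Scenario 1: no borderline parameters.** Fix $N$, and take $n=1$, $\ell=L^{-1/2}$ and $\mathbf g=\hat{\mathbf w}$. As $L\to\infty$, both $n_e$ and $\mathbf b$ tend to zero, while $\mathbf h=\mathbf b/|\mathbf b|$ concentrates on the last coordinate. So $v\to e^{-t}$ and $s\to e^{1/N}>1$. By (16), the radial error does not vanish with $n_e$.

**Scenario 2: Euclidean angles.** Take $L=N^2$, $\ell=1$ and $n=\lceil N^{9/10}\rceil$, and let $N\to\infty$. Then $n_e\sim n\ll\gamma\sim N$. Let $\mathbf g$ equal $\hat{\mathbf w}$ on the second group and $-c\hat{\mathbf w}$ on the first, with $c\sim n/2N$ chosen so that $\mathbf g\cdot\hat{\mathbf w}=0$.

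The first group contributes at most $1/N$ to $|\mathbf b|^2$, so $(\mathbf h\cdot\mathbf b)^2\sim|\mathbf b|^2\sim n/4$. By (8) and (11), $\langle v\rangle=1+O(N^{-1/2})$ and $\langle\mu^2\rangle\sim n/2N$. By (16), $H$ is at least of order $N^{-1/5}$, far above $\sqrt{1/\kappa\gamma}$.

**Scenario 3: an outlier.** In scenario 2, replace the second group by one parameter with eigenvalue $1$ and $d_a^2=2n$. Scale the first group's data by a common factor, tending to one, so that (3) holds at $\alpha=1$.

For large $N$ this stationary point is the maximum. The first group's log evidence has a single peak, near $\alpha=1$, with curvature of order $N$. The outlier's term is negative everywhere, and near $\alpha=1$ it and its derivatives are $O(n)$.

Now $n_e\to1$, but still $|\mathbf b|^2\sim n/4$. The radial error is therefore again at least of order $N^{-1/5}$, far above $\sqrt{n_e/\kappa\gamma}$.

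## 5 Discussion

The proof is short for two reasons.

(1) Convexity lets us work with the components of the mixture, which are exactly Gaussian. The price is that cancellation between positive and negative $t$ is ignored, so I do not claim that the upper bound (5) is attained.

(2) Every eigenvalue, however large or small, obeys the same inequality (10). In units of the error bars, changing $\log\alpha$ by $t$ moves the posterior mean by $-t\mathbf b$, to within $\Delta|\mathbf b|$. This explains why one direction is special.

Like MacKay's theorem, theorem 1 assumes that $\alpha$ is well determined and does not say when this happens. The Gaussian form in condition 1, however, was used only to evaluate three averages. Inequality (12) holds for any posterior over $\alpha$. Since $t^2\le\Delta$ and $\langle\Delta\rangle^2\le\langle\Delta^2\rangle$, the orders in both theorems hold whenever $\langle\Delta^2\rangle=O(1/\gamma^2)$. For a given data set, this average is a one-dimensional integral.
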